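# Representing a Low-Rank Causal Model without False Edges Can Take Exponentially Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery can reach thousands of variables when all interactions are routed through a few factors. Lopez, Hütter, Pritchard and Regev showed that $b$ factors generate a given graph exactly when its Boolean rank is at most $b$. A causal model, however, has mechanisms as well as a graph. Here, we ask how many factors are needed to reproduce both, for a linear Gaussian model whose weight matrix has rank at most $r$ and whose graph has Boolean rank at most $b$. The factors may be non-linear and are read out linearly. For $r,b\ge2$, we prove that the worst case is $r2^{b/2}$ up to a factor $O(b^{1/4})$. For $r=2$ it is $2\binom{b}{\lfloor b/2\rfloor}^{1/2}$ up to an additive error of 2. These lower bounds use generic real weights and exact representation. We then show that a stretched-exponential barrier survives both finite precision and approximation. For every large $b$, we construct a model on $d=2^{b^{\Theta(1)}}$ variables, with weights in $\{0,\dots,b\}$ and both ranks at most $b$. Every model with at most $2^{b^{1/28}}$ factors either has at least $d/20$ false edges or is at Kullback–Leibler divergence at least $d/50$ from it.

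## 1 Introduction

Learning a causal graph on thousands of variables calls for structural assumptions, and low rank is an attractive one. It has been formalized in two ways. One may bound the ordinary rank of the weight matrix of a linear model [2]. One may instead require that every edge pass through one of a few factors, which amounts to bounding the Boolean rank of the graph. The second approach leads to the factor directed acyclic graphs ($f$-DAGs) and the DCD-FG method of Lopez et al. [1].

Appendix A.4 of [1] compares the two classes of graphs. It observes that the Boolean class misses a low-rank linear model only when factor contributions cancel, and argues that such models can be set aside. This leaves open what it would cost to include them. In the most favorable case, the model has small rank $r$ and its graph also has small Boolean rank $b$. One might then expect a number of factors such as $r+b$ or $rb$ to deliver the right graph and the right weights together.

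In this work, we show that this fails exponentially, and we find the exact exponent. We also construct small integer models for which the failure persists under approximation. Our lower bounds concern the model class, so more data, better optimization and larger neural networks cannot remove them.

*Table 1: Bounds on the inner dimension of factorizations that respect the zeros of a matrix. Here $r$ and $b$ bound the rank and the Boolean rank.*

| Work | Factors | Rank | Bound |
|---|---|---|---|
| Generic distance matrices [8] | non-negative | 3 | $\Omega(2^{b/2}b^{-1/4})$ |
| Matching polytope [9] | non-negative | $\le b$ | $2^{\Omega(b^{1/4})}$ |
| **Theorem 1** (exact) | signed | any $r\ge2$ | worst case $\Omega(r2^{b/2}b^{-1/4})$ and $O(r2^{b/2})$ |
| **Theorem 2** (approximate, small integer weights) | signed | $\le b$ | more than $2^{b^{1/28}}$ |

Section 2 reviews the models and earlier work. Section 3 reduces exact representation to a matrix parameter and determines its worst-case growth. Section 4 treats approximate representation. All proofs are in the appendices.

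## 2 Background

### 2.1 Linear Models and Factor Models

Let $W\in\mathbb R^{d\times d}$, and suppose that the graph $G_W$ with edges $\{i\to j:W_{ij}\ne0\}$ is acyclic. We write $P_W$ for the law of
$$X_j=\sum_iW_{ij}X_i+\varepsilon_j,\qquad \varepsilon_1,\dots,\varepsilon_d\ \text{independent } N(0,1).$$
A *rectangle* is a product of a set of rows and a set of columns. The Boolean rank $\operatorname{Rank}_{\mathcal B}(W)$ is the least number of rectangles whose union is the support of $W$.

An $f$-DAG is an acyclic bipartite digraph on $d$ variables and $m$ factors. Its *half-square* has an edge $i\to j$ whenever $i\to f\to j$ for some factor $f$. The least $m$ for which the half-square can equal $G_W$ is $\operatorname{Rank}_{\mathcal B}(W)$ [1, Proposition 1].

As in DCD-FG, a *factor model* $Q$ attaches to each factor a scalar function $h_f$ of its parents, and gives $X_j$ the conditional law
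$$N\Big(\beta_j+\sum_{f\to j}\alpha_{jf}h_f(X),\ \sigma_j^2\Big),\qquad\sigma_j>0 .$$
We allow every $h_f$ that is square-integrable under the standard Gaussian measure. This includes the networks of [1] at every width and depth. A *false edge* is a directed edge of the half-square that is absent from $G_W$.

Our examples have two layers, with all edges going from *sources* to *sinks*. We then identify $W$ with its sources-by-sinks block.

### 2.2 Factorizations with Constrained Supports

Later work on $f$-DAGs has studied uniqueness of the Boolean factorization [3] and interventional equivalence [4]. Relations between rank and Boolean rank are surveyed in [5], and it is known that the support of a low-rank matrix can have exponentially larger Boolean rank [6]. Our question concerns matrices for which both are small. We know of no earlier study of it, but two lines of work are close.

The first is non-negative rank, since a non-negative factorization never creates a zero by cancellation. Transcendence arguments give lower bounds for generic polygons [7] and for generic matrices $((a_i-a_j)^2)$ [8]. Our exact lower bound adapts this method, particularly Shitov's version [8], to signed factors and block matrices. The nearly matching upper bound splits the factors into two halves, a device familiar from linear protocols for conditional disclosure of secrets [11].

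Rothvoß [9] and Göös, Jain and Watson [10] proved exponential-type lower bounds on the non-negative rank of integer matrices. Our integer example uses the function "number of violated parity constraints minus one" from [10]. Their bounds have better exponents than Theorem 2, but they do not cover signed factors.

The second line is monotone span programs. These correspond to signed decompositions in which every term lies in a rectangle from a *prescribed list* [12]. Lower bounds come from Razborov's rank method [13] and its lifted forms [14]. A causal discovery method chooses its own rectangles, so we must handle *every* rectangle that avoids the zeros. To do so, we combine the rank method with the rectangle partitions of [15, 16]. Tolerance to error comes from pattern-matrix estimates [17] and a version of Grigoriev's pseudo-distribution [18] with bounded total mass.

## 3 The Factor Number of a Linear Model

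### 3.1 Definition and Relationship to Factor Models

Call a real factorization $W=UV$ *support-preserving* if
$$W_{ij}=0\quad\Longrightarrow\quad U_{if}V_{fj}=0\ \text{ for every }f .$$
Terms of opposite signs are allowed wherever $W_{ij}\neq0$. The *factor number* $\operatorname{Fac}(W)$ is the least inner dimension of such a factorization. It is at least the rank and at least the Boolean rank. Multiplying rows or columns by non-zero scalars does not change it.

**Proposition 1** (Non-linear factors give no saving). *There is a factor model with $m$ factors, no false edges and law $P_W$ if and only if $m\ge\operatorname{Fac}(W)$.*

The proof is in Appendix A.

### 3.2 Worst-Case Growth

Let $F(r,b)$ be the supremum of $\operatorname{Fac}(W)$ over all $d$ and all acyclic $W$ of rank at most $r$ and Boolean rank at most $b$. Grouping rows by their zero pattern gives $F(r,b)\le r2^b$. The true exponent is half as large.

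**Theorem 1** (Worst-case factor number). *Let $r,b\ge2$ and $N_b=\binom b{\lfloor b/2\rfloor}$. Then*
$$2\lfloor r/2\rfloor\big(\sqrt{N_b}-1\big)\ \le\ F(r,b)\ \le\ r\big(2^{\lfloor b/2\rfloor}+2^{\lceil b/2\rceil}\big).$$
*In rank two,*
$$2\sqrt{N_b}-2\ \le\ F(2,b)\ \le\ 2\big\lceil\sqrt{N_b}\,\big\rceil .$$

The proof is in Appendix B. Since $N_b=\Theta(2^b/\sqrt b)$, the general bounds differ by a factor $O(b^{1/4})$, uniformly in $r$. As an example of the second statement, $858\le F(2,20)\le860$.

The rank-two example is $W_{ij}=a_i-a_j$ with generic $a_i$. With 500 sources and 500 sinks, it has Boolean rank at most 12 and needs at least 43 factors.

The obstruction is compatible with the usual faithfulness assumption on the observed variables.

**Proposition 2** (Faithful examples). *Let $W$ have two layers. For almost all scalings $(s_i),(t_j)$, the model with weights $s_iW_{ij}t_j$ is faithful to $G_W$.*

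Such scalings preserve both ranks and the factor number. The lower bounds in Theorem 1 therefore hold for faithful models too. The proof is in Appendix A.

## 4 Approximate Representation

The lower bound in Theorem 1 relies on the precision of the weights. Once an error is allowed, the dependence on $b$ improves.

For real matrices $U,V$, call $i$ a *false parent* of $j$ if $W_{ij}=0$ and $U_{if}V_{fj}\ne0$ for some $f$.

**Proposition 3** (Approximation with fewer factors). *Let $W$ have rank at most $r$ and Boolean rank at most $b$, where $b\ge2$, and let $0<\epsilon<1$. There are $U,V$ with no false parents and inner dimension at most*
$$r\,b^{\lceil\frac12\sqrt b\,\ln(2/\epsilon)\rceil}$$
*such that $|(UV)_{ij}-W_{ij}|\le\epsilon|W_{ij}|$ for all $i,j$.*

This follows from the Chebyshev approximation of the OR function [19] (Appendix A). Our second theorem shows that no polynomial bound is possible, even with small integer weights and many false parents allowed.

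**Theorem 2** (Robust lower bound). *For every sufficiently large $b$, there is a two-layer $W$ with entries in $\{0,\dots,b\}$, rank at most $b$ and Boolean rank at most $b$, with the following properties. It has $d=2^{b^{\Theta(1)}}$ variables, of which $d_0=o(d)$ are sources. For all real $U,V$ of inner dimension at most $2^{b^{1/28}}$, at least nine tenths of the sinks $j$ satisfy one of the following:*

1. *$\max_i|(UV)_{ij}-W_{ij}|>1/4$;*
2. *$j$ has at least $d_0^{0.99}$ false parents.*

The entries of $U$ and $V$ may be arbitrarily large. Proposition 3 with $\epsilon=1/(4b)$ shows that $1/28$ cannot be replaced by a constant greater than $1/2$.

**Corollary 1** (Structural error or loss of likelihood). *For the same $W$, every factor model $Q$ with at most $2^{b^{1/28}}$ factors either has at least $d/20$ false edges or satisfies $\mathrm{KL}(P_W\,\|\,Q)\ge d/50$.*

For this model, $b$ factors suffice to generate the true graph, and $b$ factors suffice to generate the true law. Consequently, for $b\le m\le2^{b^{1/28}}$, every maximizer of the population likelihood over $m$-factor models has at least $d/20$ false edges.

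**Construction.** We place an unsatisfiable system of parity constraints on a cubic expander. A sink holds a table of bits for each edge of the expander, and a source holds a pointer into each table. Together they select one bit per edge. Their weight is the number of violated constraints minus one. The rank is small because each constraint involves three edges. The Boolean rank is small because two violated constraints certify a non-zero weight.

**Proof strategy.** We build a test matrix $K$ whose entrywise product with any good low-rank approximation of $W$ has large rank. We then show that, after deleting few rows and columns, $K$ has much smaller rank on the support of each factor. Rank ignores the signs and magnitudes of row and column scalings, so comparing the two estimates bounds the number of factors. Appendix C gives the details.

## 5 Discussion

Boolean rank measures the number of factors needed for a graph. We have shown that adding low-rank linear mechanisms can raise this number exponentially, with exponent exactly $b/2$, and that approximation does not restore a polynomial bound. An exact fit by a small factor model can thus contain many false edges, even when the true graph belongs to the search space.

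These are worst-case results, and they do not say how often the obstruction occurs in gene regulatory data. Exponential gaps require exponentially many variables, because $\operatorname{Fac}(W)\le d$. Theorem 2 is asymptotic, and we have not optimized its constants.

Two quantitative questions remain open: the factor $b^{1/4}$ in Theorem 1 for $r\ge3$, and the best exponent in Theorem 2, which lies between $1/28$ and $1/2$.

# Appendices

Appendix A proves the three propositions. Appendix B proves Theorem 1. Appendix C proves Theorem 2 and its corollary.

## A General Properties

### A.1 Linearization of a factor model

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$. Given a factor model, set
$$U_{if}=\mathbb E[\zeta_ih_f(\zeta)],\qquad V_{fj}=\alpha_{jf}\mathbf 1\{f\to j\}.\tag{1}$$
By independence, $U_{if}=0$ unless $i\to f$.

*Proof of Proposition 1.* Suppose that the model has no false edges and has law $P_W$. A topological order of $G_W$ is then also one for the half-square. Comparing the conditional means of $X_j$ given its predecessors gives
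$$\sum_iW_{ij}x_i=\beta_j+\sum_fV_{fj}h_f(x).$$
This holds Lebesgue-almost everywhere, since $P_W$ has a positive density. Substitute $x=\zeta$, multiply by $\zeta_i$ and take expectations to get $W=UV$. If $U_{if}V_{fj}\ne0$, then $i\to f\to j$, so $W_{ij}\ne0$.

Conversely, take a support-preserving factorization, padded with zero factors if necessary. Use the supports of $U$ and $V$ as edges. The half-square lies in $G_W$, so the bipartite graph is acyclic. The choices $h_f(x)=\sum_iU_{if}x_i$, $\alpha_{jf}=V_{fj}$, $\beta_j=0$ and $\sigma_j=1$ give the law $P_W$. ∎

### A.2 Faithfulness

*Proof of Proposition 2.* Suppose that $u$ and $v$ are d-connected given $S$. In a two-layer graph, this means that some path joins them whose interior sinks lie in $S$ and whose interior sources do not. A shortest such path is induced.

Set the scalings to one on this path and to zero elsewhere. Conditionally on $S$, the precision matrix of the remaining path variables is tridiagonal, with non-zero entries next to the diagonal. The corner entry of its inverse is therefore non-zero. This entry is the conditional covariance of $X_u$ and $X_v$.

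It follows that the covariance minor whose vanishing expresses $X_u\perp X_v\mid X_S$ is a non-zero polynomial in the scalings. There are finitely many triples $(u,v,S)$, so almost every scaling avoids all their zero sets. ∎

### A.3 Approximation

*Proof of Proposition 3.* Let $R_1,\dots,R_b$ be the indicator matrices of rectangles whose union is the support of $W$. Put $t=\lceil\frac12\sqrt b\ln(2/\epsilon)\rceil$. With $T_t$ the Chebyshev polynomial, define
$$p(s)=1-T_t\Big(\frac{b+1-2s}{b-1}\Big)\Big/T_t\Big(\frac{b+1}{b-1}\Big).$$
The denominator is at least $\frac12\big(\frac{\sqrt b+1}{\sqrt b-1}\big)^t\ge\frac12\exp(2t/\sqrt b)\ge1/\epsilon$. Hence $p(0)=0$, and $|p-1|\le\epsilon$ on $[1,b]$.

Apply $p$ entrywise to $\sum_kR_k$. The result is a linear combination of indicators of intersections of between $1$ and $t$ of the rectangles. There are at most $b^t$ such intersections. The restriction of $W$ to each one is a sum of at most $r$ rank-one matrices supported in it. So the entrywise product $W\circ p(\sum_kR_k)$ has the required factorization. ∎

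## B Worst-Case Factor Number

A matrix has Boolean rank at most $b$ exactly when there are sets $S_i,T_j\subseteq[b]$ with
$$W_{ij}=0\iff S_i\subseteq T_j.\tag{2}$$
Here $S_i$ lists the rectangles that use row $i$, and $T_j$ lists those that do not use column $j$.

### B.1 Splitting lemma

**Lemma 1.** *If $W$ has rank at most $r$ and satisfies (2), then $\operatorname{Fac}(W)\le r(2^{\lfloor b/2\rfloor}+2^{\lceil b/2\rceil})$.*

*Proof.* Write $W_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in\mathbb R^r$. For $S\subseteq[b]$, let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{x_i:S_i\subseteq S\}$. By definition and by (2),
$$S_i\subseteq S\ \Rightarrow\ \Pi_Sx_i=x_i,\qquad S\subseteq T_j\ \Rightarrow\ \Pi_Sy_j=0.\tag{3}$$

Split $[b]$ into sets $L,R$ of sizes $\lfloor b/2\rfloor,\lceil b/2\rceil$. Put $A_i=S_i\cap L$ and $B_j=T_j\cap R$. Create a block of $r$ factors for every $A\subseteq L$, with row and column vectors
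$$u_i^A=\mathbf 1\{A_i=A\}\,x_i,\qquad v_j^A=\Pi_{A\cup B_j}\,y_j .$$
Create another block for every $B\subseteq R$, with
$$\tilde u_i^B=x_i-\Pi_{A_i\cup B}\,x_i,\qquad\tilde v_j^B=\mathbf 1\{B_j=B\}\,y_j .$$
Only the blocks $A=A_i$ and $B=B_j$ can contribute at $(i,j)$. With $\Pi=\Pi_{A_i\cup B_j}$, their total is
$$\langle x_i,\Pi y_j\rangle+\langle x_i-\Pi x_i,y_j\rangle=W_{ij}.$$
If $W_{ij}=0$, then $S_i\subseteq A_i\cup B_j\subseteq T_j$. By (3), both $v_j^{A_i}$ and $\tilde u_i^{B_j}$ are zero vectors. Every individual factor therefore contributes zero. ∎

### B.2 Rank-two lemma

**Lemma 2.** *If $W$ has rank at most two and satisfies (2), then $\operatorname{Fac}(W)\le2\lceil\sqrt{N_b}\rceil$.*

*Proof.* Delete zero rows and columns, and write $W_{ij}=\langle x_i,y_j\rangle$ in $\mathbb R^2$. After a generic rotation and a scaling of rows and columns, $x_i=(a_i,1)$ and $y_j=(1,-c_j)$. Thus $W_{ij}=a_i-c_j$.

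Let $C$ be the set of values occurring both among the $a_i$ and among the $c_j$. For each $c\in C$, choose a row $i(c)$ and a column $j(c)$ with that value. Then $T_{j(c)}$ contains $S_{i(c)}$ but contains no $S_{i(c')}$ with $c'\ne c$. The sets $S_{i(c)}$ are therefore pairwise incomparable, and Sperner's theorem gives $|C|\le N_b$.

Place the values of $C$ in distinct cells of a square array $(g_{AB})$ of side $\lceil\sqrt{N_b}\rceil$, and fill the other cells arbitrarily. Let $A(i)$ be the array row assigned to $a_i$, and $B(j)$ the array column assigned to $c_j$. For values outside $C$, choose these arbitrarily. Then
$$W_{ij}=\sum_A\mathbf 1\{A(i)=A\}\,(g_{A,B(j)}-c_j)+\sum_B(a_i-g_{A(i),B})\,\mathbf 1\{B(j)=B\}.$$
Each summand has rank at most one. If $a_i=c_j$, both equal $g_{A(i),B(j)}$, and every summand vanishes. ∎

### B.3 Generic difference lemma

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be real $t\times t$ matrices whose entries are algebraically independent over $\mathbb Q$. The block matrix $W=(Z_i-Z_j)_{i,j\in[N]}$ satisfies $\operatorname{Fac}(W)\ge2t(\sqrt N-1)$.*

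*Proof.* Take a support-preserving factorization of inner dimension $m$, with blocks $U_i\in\mathbb R^{t\times m}$ and $V_j\in\mathbb R^{m\times t}$. Let $C_i$ index the non-zero columns of $U_i$. The diagonal blocks of $W$ vanish, so the rows of $V_i$ indexed by $C_i$ are zero.

Let $H\subseteq\mathbb R^m$ be spanned by the rows of all matrices $U_k-U_1$. From $U_kV_i=Z_k-Z_i$ we get
$$(U_k-U_1)(V_1-V_i)=0\quad\text{for all }k,i.\tag{4}$$
Let $\mathbb K$ be the field generated by the entries of $U_1$, $V_1$ and the reduced echelon basis of $H$. The first two matrices have at most $tm$ non-zero entries in total. The basis has at most $\dim H\,(m-\dim H)\le m^2/4$ entries outside $\{0,1\}$. So $\mathbb K$ has transcendence degree at most $tm+m^2/4$.

Fix $i$, and seek a matrix $U'$ such that the rows of $U'-U_1$ lie in $H$ and the columns of $U'$ outside $C_i$ vanish. This is a linear system over $\mathbb K$. It has the real solution $U_i$, and hence a solution $U'$ over $\mathbb K$. The supports give $U'V_i=0$. By (4),
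$$U'V_1=U'(V_1-V_i)=U_1(V_1-V_i)=Z_i-Z_1.$$
Thus $\mathbb K$ contains the $(N-1)t^2$ algebraically independent entries of the matrices $Z_i-Z_1$. It follows that $(N-1)t^2\le tm+m^2/4$, that is, $Nt^2\le(t+m/2)^2$. ∎

### B.4 Proof of Theorem 1

Lemmas 1 and 2 give the upper bounds. For the lower bounds, apply Lemma 3 with $t=\lfloor r/2\rfloor$ and $N=N_b$, and regard $W$ as a two-layer model. Its rank is at most $2t$, because
$$Z_i-Z_j=\begin{pmatrix}Z_i&I\end{pmatrix}\begin{pmatrix}I\\-Z_j\end{pmatrix}.$$
Its zeros are exactly its diagonal blocks. Give each block index a different subset of $[b]$ of size $\lfloor b/2\rfloor$, and use this subset for all rows and columns of that block. Then (2) holds, so the Boolean rank is at most $b$. ∎

## C Robust Lower Bound

We first define the matrix. Lemma 4 then constructs a signed density that behaves locally as if no constraint were violated. Lemmas 5 and 6 give the two rank estimates for the test matrix. Lemma 7 reduces arbitrary factors to the rectangles handled by Lemma 5. All asymptotic notation refers to $n\to\infty$ and is uniform in $U,V$.

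### C.1 Construction

Let $n$ be the largest even integer with $32n^{14}\le b$. Fix a cubic graph $\Gamma$ on $[n]$ in which every vertex set $C$ with $|C|\le n/2$ has at least $|C|/10$ boundary edges. Such graphs exist for all large even $n$ [20]. Let $E$ be its edge set, and put
$$\ell=|E|=3n/2,\qquad q=n^2,\qquad D=\lfloor\sqrt n/40\rfloor,\qquad\Lambda=3\ell/D=\Theta(\sqrt n).$$
We will use the standard bounds $\sum_{t\le D}\binom\ell t\le\Lambda^D$ and $\binom\ell t\le\Lambda^t$ for $t\ge D$.

For $z\in\{0,1\}^E$, define
$$\tau_v(z)=\Big(\mathbf 1\{v=1\}+\sum_{e\ni v}z_e\Big)\bmod2,\qquad T(z)=\{v:\tau_v(z)=1\},\qquad w(z)=|T(z)|-1.$$
Summing over $v$ shows that $|T(z)|$ is odd. Since $\Gamma$ is connected, every odd set equals $T(z)$ for the same positive number of assignments $z$.

The sources are the vectors $x\in[q]^E$, and the sinks are the tables $y\in\{0,1\}^{E\times[q]}$. Set
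$$z(x,y)_e=y(e,x_e),\qquad W_{xy}=w(z(x,y)).$$
There are $d_0=q^\ell$ sources and $2^{q\ell}$ sinks, and the weights lie in $\{0,\dots,n-2\}$. We identify any function of $z$ with the matrix obtained by substituting $z(x,y)$. Expectations are uniform unless stated otherwise. For each fixed $x$, the vector $z(x,y)$ is uniform.

For $J\subseteq E$, let $\chi_J(z)=(-1)^{\sum_{e\in J}z_e}$ and $\hat\phi(J)=\mathbb E[\phi\chi_J]$. Two rows of the matrix $\chi_J$ are equal if their pointers agree on $J$, and are orthogonal otherwise. So $\chi_J$ has rank $q^{|J|}$, with equal non-zero singular values. Bounding the trace norm by $\sqrt{\text{rank}}$ times the Frobenius norm gives, for every matrix $M$,
$$|\mathbb E[M\chi_J]|\le\big(\operatorname{rank}(M)\,\mathbb E[M^2]\,q^{-|J|}\big)^{1/2}.\tag{5}$$

Each $\tau_v$ equals $(1\pm\chi_J)/2$, where $J$ consists of the three edges at $v$. Hence $\operatorname{rank}W\le1+nq^3\le b$.

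For $I\subseteq E$, $\alpha\in[q]^I$ and $\gamma\in\{0,1\}^I$, define the *cell*
$$\mathcal C(I,\alpha,\gamma)=\{x:x_I=\alpha\}\times\{y:y(e,\alpha_e)=\gamma_e\text{ for all }e\in I\}.$$
On this rectangle, $z_I=\gamma$. A weight is non-zero exactly when at least two vertices lie in $T(z)$. A cell on the at most six edges at those two vertices certifies this. Therefore
$$\operatorname{Rank}_{\mathcal B}(W)\le\binom n2(2q)^6\le32n^{14}\le b.$$

Call a partial assignment $\gamma$ *open* if it extends to some $z$ with $w(z)=0$, and *closed* otherwise. Every extension of a closed assignment is closed.

### C.2 Signed density lemma

**Lemma 4.** *There is $\mu:\{0,1\}^E\to\mathbb R$ with $\mathbb E\mu=1$ and $\mathbb E|\mu|\le2$ such that:*

1. *$\mathbb E[\mu\,\mathbf 1\{z_I=\gamma\}]=0$ whenever $|I|\le D$ and $\gamma$ is closed;*
2. *$\widehat{w\mu}(J)=-\hat\mu(J)$ whenever $|J|\le D-3$.*

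*Proof.* Let $p$ be a polynomial of degree at most $20D\le\sqrt n/2$, and let $A=\max_{[0,n]}|p|$. Markov's inequality for polynomials gives $|p'|\le2(\deg p)^2A/n\le A/2$ on $[0,n]$. Every point of this interval is within distance one of an odd integer in it. Hence
$$|p(0)|\le A\le2\max_{k\in[n]\text{ odd}}|p(k)|.$$
By the Hahn–Banach theorem, there are numbers $\lambda_k$, indexed by odd $k\in[n]$, such that
$$\sum_k|\lambda_k|\le2,\qquad\sum_k\lambda_kp(k)=p(0)\quad\text{whenever }\deg p\le20D.$$
Let $\mu_k$ be the density of the uniform law on $\{z:|T(z)|=k\}$, and set $\mu=\sum_k\lambda_k\mu_k$. Then $\mathbb E\mu=1$ and $\mathbb E|\mu|\le2$.

Fix $I$ with $|I|\le D$, and an assignment $\gamma$ on $I$. Call a component of $\Gamma-I$ *small* if it has at most $n/2$ vertices. The boundaries of the components have total size at most $2|I|$. By expansion, the small components contain at most $20D$ vertices in total. There is exactly one other component.

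For each component $C$, the assignment $\gamma$ determines the parity $\pi_C$ of $|T(z)\cap C|$. Given an odd set $T$, the linear system $z_I=\gamma$, $T(z)=T$ is solvable exactly when $|T\cap C|\equiv\pi_C\pmod 2$ for all $C$. The condition for the large component follows from the others, since $|T|$ and $\sum_C\pi_C$ are both odd. When the system is solvable, its number of solutions does not depend on $T$.

Consequently, for odd $k$,
$$\mathbb E[\mu_k\mathbf 1\{z_I=\gamma\}]=c_I\,p(k).$$
Here $c_I$ does not depend on $k$, and $p(k)$ is the probability that a uniform $k$-subset of $[n]$ has the required parity on every small component.

This event depends on at most $20D$ membership indicators. Expand it as a multilinear polynomial. A monomial of degree $t$ has expectation $\binom kt/\binom nt$, so on $\{0,\dots,n\}$ the function $p$ is a polynomial of degree at most $20D$. Thus
$$\mathbb E[\mu\mathbf 1\{z_I=\gamma\}]=c_I\,p(0)=c_I\,\mathbf 1\{\pi_C=0\text{ for all small }C\}.\tag{6}$$

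If this indicator is one, we may take $T$ to be a single vertex of the large component, so $\gamma$ is open. This proves part 1.

If $I$ contains the three edges at $v$ and $\gamma$ forces $\tau_v=1$, then $\{v\}$ is a small component of odd parity, and (6) vanishes. Summing over such assignments gives $\mathbb E[\mu\tau_v\chi_J]=0$ for $|J|\le D-3$. Since $w=\sum_v\tau_v-1$, part 2 follows. ∎

### C.3 Rank estimates for the test matrix

Define
$$\nu=\sum_{|J|\le D}\hat\mu(J)\chi_J,\qquad K=\nu\,\chi_E .$$
Since $|\hat\mu(J)|\le2$, we have $\mathbb E\nu^2\le4\Lambda^D$. The functions $\nu$ and $\mu$ have the same inner product with every function of at most $D$ coordinates.

**Lemma 5** (Small rank on closed cells). *If $\gamma$ is closed, the restriction of $K$ to $\mathcal C(I,\alpha,\gamma)$ has rank at most $q^\ell n^{-(3/2-o(1))D}$.*

*Proof.* After fixing $z_I=\gamma$, expand $\nu=\sum_{J\subseteq E\setminus I}c_J\chi_J$, where
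$$c_J=2^{|I|}\,\mathbb E[\nu\,\mathbf 1\{z_I=\gamma\}\chi_J].$$
Every extension of $\gamma$ to $I\cup J$ is closed. Lemma 4 therefore gives $c_J=0$ when $|I\cup J|\le D$. On the cell,
$$K=\pm\sum_{J\subseteq E\setminus I,\ |I\cup J|>D}c_J\,\chi_{E\setminus(I\cup J)} .$$
Its rank is at most
$$\sum_{t>D}\binom\ell tq^{\ell-t}\le q^\ell\sum_{t>D}(\Lambda/q)^t .$$
The claim follows from $\Lambda/q=\Theta(n^{-3/2})$. ∎

**Lemma 6** (Large rank against an approximation). *Let $\mathcal X$ contain all but an $n^{-2}$ fraction of the rows, and let $\mathcal Y$ contain at least a $1/11$ fraction of the columns. Suppose that $M$ vanishes outside $\mathcal X\times\mathcal Y$, that $|M-W|\le1/4$ on $\mathcal X\times\mathcal Y$, and that $\operatorname{rank}M\le n^{D/20}$. Then*
$$\operatorname{rank}(M\circ K)\ge q^\ell n^{-(1/2+o(1))D}.$$

*Proof.* The averages $q^{-1}\sum_{a\in[q]}(-1)^{y(e,a)}$ are independent over $e$, with mean zero and variance $1/q$. Hence, for every function $\phi$ of $z$,
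$$\operatorname{Var}_y\big(\mathbb E_x\phi(z(x,y))\big)=\sum_{J\ne\emptyset}\hat\phi(J)^2q^{-|J|}.$$
For $\phi=|\mu|$, this is at most $4\sum_{t\ge1}(\ell/q)^t=O(1/n)$. For $\phi=w\mu$, the coefficients have absolute value at most $2$ up to degree $D-3$, by Lemma 4, and at most $2n$ in all degrees. Its variance is thus at most
$$O(1/n)+4n^2\sum_{t>D-3}(\ell/q)^t=O(1/n).$$
Lemma 4 also gives $\mathbb E[w\mu]=-1$. If $\theta$ is the density of $\mathcal Y$, Cauchy–Schwarz yields
$$\mathbb E[\mathbf 1_{\mathcal Y}W\mu]=-\theta+o(1),\qquad\mathbb E[\mathbf 1_{\mathcal Y}|\mu|]\le2\theta+o(1).$$
Deleting the rows outside $\mathcal X$ changes the first expectation by at most $n^{-2}\cdot2n$. Replacing $W$ by $M$ then changes it by at most a quarter of the second. So
$$\mathbb E[M\mu]\le-\theta/2+o(1)\le-1/22+o(1).$$

We next replace $\mu$ by $\nu$. Since $|M|\le n$, inequality (5) gives
$$|\mathbb E[M(\mu-\nu)]|\le2n\cdot n^{D/40}\sum_{t>D}(\Lambda/\sqrt q)^t=o(1),$$
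because $\Lambda/\sqrt q=\Theta(n^{-1/2})$. Hence $|\mathbb E[M\nu]|\ge1/30$ for large $n$.

Finally, $\mathbb E[(M\circ K)\chi_E]=\mathbb E[M\nu]$ and $\mathbb E[(M\circ K)^2]\le4n^2\Lambda^D$. Applying (5) to $M\circ K$ with $J=E$ gives
$$\operatorname{rank}(M\circ K)\ge\frac{q^\ell}{3600\,n^2\Lambda^D}=q^\ell n^{-(1/2+o(1))D}.\qquad∎$$

### C.4 Partition lemma

Put $\eta=n^{-D/20-2}$ and $k_0=D/5+8$. The following lemma is a counting version of the partition arguments in [15, 16].

**Lemma 7.** *Every set of rows can be split into a remainder of fewer than $\eta q^\ell$ rows and disjoint parts $\mathcal P$, labeled by distinct pairs $(I,\alpha)$, such that:*

1. *$|I|\le k_0$, and $x_I=\alpha$ for all $x\in\mathcal P$;*
2. *for each open $\gamma\in\{0,1\}^I$, there is an exceptional set of columns, of density at most $\exp(-n^{3/4}/48)$ among all columns, such that every other column of $\mathcal C(I,\alpha,\gamma)$ has at least $d_0^{0.99}$ zeros of $W$ in the rows $\mathcal P$.*

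*Proof.* Let $\kappa=n^{7/4}$. While at least $\eta q^\ell$ rows remain, choose $(I,\alpha)$ with $|I|$ as large as possible such that at least a $\kappa^{-|I|}$ fraction of the remaining rows have $x_I=\alpha$. The empty set always qualifies. Remove all those rows as a part $\mathcal P$. No label can occur twice.

By construction,
$$\eta q^\ell\kappa^{-|I|}\le|\mathcal P|\le q^{\ell-|I|}.\tag{7}$$
Since $q/\kappa=n^{1/4}$, this gives $|I|\le k_0$. Maximality of $|I|$ also gives
$$\mathbb P_{x\in\mathcal P}(x_J=\beta)\le\kappa^{-|J|}\quad\text{for all }J\subseteq E\setminus I,\ \beta\in[q]^J.\tag{8}$$

Fix an open $\gamma$ and an extension $z^*$ with $w(z^*)=0$. Let $N(y)$ count the rows $x\in\mathcal P$ such that $y(e,x_e)=z_e^*$ for every $e\notin I$. If $y$ is a column of $\mathcal C(I,\alpha,\gamma)$, each such row has $W_{xy}=0$.

We use Janson's inequality [21, Theorem 2.14]. It states that if $N$ counts the members of a set family contained in a random set with independently chosen elements, then
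$$\mathbb P(N\le\mathbb EN/2)\le\exp\big(-(\mathbb EN)^2/(8\bar\Delta)\big).$$
Here $\bar\Delta$ sums the probability that both members are contained, over all ordered pairs of intersecting members, including equal ones.

Our random set is $\{(e,a):e\notin I,\ y(e,a)=z_e^*\}$, which contains each element with probability $1/2$. For two rows whose pointers outside $I$ agree exactly on $J$, the joint probability is $2^{|J|}$ times the product of the individual probabilities. By (8),
$$\frac{\bar\Delta}{(\mathbb EN)^2}\le\sum_{J\neq\emptyset}(2/\kappa)^{|J|}\le(1+2/\kappa)^\ell-1\le\frac{4\ell}\kappa=6n^{-3/4}.$$
So the set of columns with $N(y)\le\mathbb EN/2$ has density at most $\exp(-n^{3/4}/48)$. By (7), every other column satisfies
$$N(y)>2^{-\ell-1}|\mathcal P|\ge q^\ell\,2^{-\ell-1}n^{-O(D)}\ge(q/4)^\ell\ge d_0^{0.99}$$
for large $n$, since $D\log n=o(\ell)$. ∎

### C.5 Proof of Theorem 2

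Section C.1 established the claims about the size, entries and ranks of $W$. Since $b^{1/28}=O(\sqrt n)$ and $D=\Theta(\sqrt n)$, we have $2^{b^{1/28}}\le n^{D/20}$ for large $n$.

Let $U,V$ have inner dimension $m\le n^{D/20}$. Call a column *good* if all its errors are at most $1/4$ and it has fewer than $d_0^{0.99}$ false parents. Suppose that at least a tenth of the columns are good.

For each factor $f$, apply Lemma 7 to $\{x:U_{xf}\ne0\}$. A *piece* consists of a factor $f$, one of its parts $\mathcal P$ with label $(I,\alpha)$, and an assignment $\gamma\in\{0,1\}^I$. Its rectangle consists of the rows $\mathcal P$ and the columns of $\mathcal C(I,\alpha,\gamma)$. The labels of each factor are distinct, so the number of pieces is at most
$$m(1+2q\ell)^{k_0}\le n^{(13/20+o(1))D}.\tag{9}$$

Let $\mathcal X$ consist of the rows lying in none of the remainders. It omits at most an $m\eta\le n^{-2}$ fraction of the rows. Let $\mathcal Y$ consist of the good columns lying in none of the exceptional sets. By (9), those sets have total density at most
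$$\exp\big(O(\sqrt n\log n)-n^{3/4}/48\big)=o(1).$$
Thus $\mathcal Y$ has density at least $1/11$.

Let $M$ agree with $UV$ on $\mathcal X\times\mathcal Y$ and vanish elsewhere. Its rank is at most $m$, so Lemma 6 gives
$$\operatorname{rank}(M\circ K)\ge q^\ell n^{-(1/2+o(1))D}.\tag{10}$$

Consider a piece of the factor $f$ whose assignment is open. Suppose that one of its columns $y\in\mathcal Y$ has $V_{fy}\ne0$. By Lemma 7, this column has at least $d_0^{0.99}$ false parents, which contradicts its being good. Open pieces therefore contribute nothing to $M$.

For each factor, the rectangles of its pieces are disjoint, and they cover its support within $\mathcal X\times\mathcal Y$. Hence $M\circ K$ is a sum over closed pieces. Each summand is obtained from the restriction of $K$ to a closed cell by scaling rows and columns, possibly by zero. Lemma 5 and (9) now give
$$\operatorname{rank}(M\circ K)\le n^{(13/20+o(1))D}\cdot q^\ell n^{-(3/2-o(1))D}=q^\ell n^{-(17/20-o(1))D}.$$
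This contradicts (10) for large $n$. ∎

### C.6 Proof of Corollary 1

Suppose that $Q$ has fewer than $d/20$ false edges. Let $\mathcal J$ be the set of sinks touched by no false edge. It omits fewer than $d/10$ sinks.

In the half-square of $Q$, a sink $j\in\mathcal J$ has no children, and all its parents are true parents. Define $U,V$ by (1), keeping only the source rows and the sink columns. Then no $j\in\mathcal J$ has a false parent. By Theorem 2, the number of $j\in\mathcal J$ with an error exceeding $1/4$ is at least
$$0.9(d-d_0)-d/10\ge3d/4$$
for large $b$.

Under both $P_W$ and $Q$, the variables in $\mathcal J$ are conditionally independent Gaussians given the other variables. Their conditional means depend only on the sources. Let $\delta_j^2$ be the mean squared difference between the two conditional means of $X_j$, computed under $P_W$. The sources are independent standard Gaussians under $P_W$, so Bessel's inequality gives
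$$\delta_j^2\ge\sum_i\big(W_{ij}-(UV)_{ij}\big)^2 .$$
Apply the chain rule for relative entropy, and then minimize over each $\sigma_j^2$:
$$\mathrm{KL}(P_W\|Q)\ \ge\ \frac12\sum_{j\in\mathcal J}\Big(\ln\sigma_j^2+\frac{1+\delta_j^2}{\sigma_j^2}-1\Big)\ \ge\ \frac12\sum_{j\in\mathcal J}\ln(1+\delta_j^2)\ \ge\ \frac{3d}8\ln\frac{17}{16}\ \ge\ \frac d{50}.\qquad∎$$
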